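# Testing Popularity beyond Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study popular matchings with strict one-sided preferences when the constraint of a post need not be a matroid, and ask when the popularity of a given matching can still be tested efficiently. We answer this for three families of constraints. The first consists of capacities with conflict graphs from a fixed class that is closed under induced subgraphs and disjoint unions. The other two consist of budgets, with edge costs or with applicant sizes from a fixed finite set. In each family we give a polynomial-time test under an explicit condition, which some non-matroid constraints satisfy. When the condition fails, testing is coNP-complete, and deciding whether a popular matching exists is $\Sigma_2^p$-complete.

## 1 Introduction

Suppose that applicants with strict preferences are to be assigned to posts, as when students are placed in projects or families in housing. A matching is popular if no other matching beats it in a vote among the applicants. The notion is due to Gärdenfors [6], and Abraham, Irving, Kavitha and Mehlhorn [1] showed how to find such a matching when each post takes one applicant. Manlove and Sng [12] allowed capacities, and Kamiyama [9] allowed an arbitrary matroid at each post. The matroid model has since been extended to common bases and partial orders [10], to maximum-utility matchings [4], and to weighted applicants [8].

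Less is known outside matroids. Nasre, Nimbhorkar and Pulath [14] proved that the problem is NP-hard when quotas are imposed on non-laminar classes of applicants. Cseh, Friedrich and Peters [5] studied posts that must either close or meet a lower quota. They showed that popularity can be tested through a maximum-weight matching problem when the lower quotas are at most two, and that testing is hard for lower quota three. In the different setting of hedonic games, Bullinger and Gilboa [3] proved that the existence of a popular partition is $\Sigma_2^p$-complete.

Our starting point is a feature of the proof in [9]. A newcomer to a matroid post has to displace at most one incumbent. Lemmas 3 and 5 of [9] use this fact to defeat every unpopular matching by moving at most three applicants, so a proposed matching is easy to audit. We ask whether popularity remains easy to test when a newcomer may have to displace two or more incumbents. We obtain polynomial-time tests in the following cases.

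- Each post has a capacity and a conflict graph, and no connected component of a conflict graph has three pairwise non-adjacent vertices.
- Each post has a budget, and each edge costs $s$ or $2s$.
- Each post has a budget, and each applicant has a size from a fixed finite set that contains no $s<m<t$ with $m<2s$.

We also prove that these conditions are exact within the three families defined in Section 2.2. Otherwise testing is coNP-complete and the existence problem is $\Sigma_2^p$-complete. For example, popularity can be tested efficiently for families of up to three people, but not for families of up to four unless P = NP.

The usual test maximizes the margin by which a given matching can be beaten. This is NP-hard already for the smallest non-matroid constraint, so we use a different method. In the first two cases, an unpopular matching is defeated by a bounded exchange together with at most two chains of displacements, and the chains can be found by a flow computation. In the third case, boundedly many moves suffice. We do not classify arbitrary hereditary constraints.

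Section 2 defines the problems and states the classification. Section 3 characterizes popular matchings in the tractable cases, and Section 4 derives the tests. Section 5 proves the hardness results.

## 2 Preliminaries

We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$, and write $\triangle$ for symmetric difference. An *independence system* $(U,\mathcal I)$ consists of a finite set $U$ and a nonempty family $\mathcal I$ of its subsets that is closed under taking subsets. The members of $\mathcal I$ are *independent*. The system is a *matroid* if, whenever $I,I'\in\mathcal I$ and $|I|<|I'|$, some $u\in I'\setminus I$ satisfies $I+u\in\mathcal I$.

### 2.1 Problem formulation

An instance consists of a simple bipartite graph with applicants $A$, posts $P$ and edges $E$. For $M\subseteq E$ and a vertex $v$, let $M(v)$ be the set of edges of $M$ at $v$. Each applicant $a$ ranks $E(a)$ strictly and prefers any edge to being unassigned. Each post $p$ has an independence system $(E(p),\mathcal I_p)$ in which independence can be checked in polynomial time. We delete the edges that are not independent on their own.

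A *matching* is a set $M\subseteq E$ with $|M(a)|\le1$ for all $a\in A$ and $M(p)\in\mathcal I_p$ for all $p\in P$. It is *complete* if it assigns every applicant. Being unassigned plays the role of the last-resort post in [9].

Fix a matching $M$. In another matching $N$, an applicant is a *winner* if she is better off than in $M$, and a *loser* if she is worse off. Let $\Delta(N)$ be the number of winners minus the number of losers. Then $M$ is *popular* if $\Delta(N)\le0$ for every matching $N$. A *challenger* is a matching in which every loser is unassigned. Unassigning the losers does not change $\Delta$, so it suffices to consider challengers.

The problem TEST asks whether a given matching is popular. The problem EXIST asks whether a popular matching exists. By definition, TEST is in coNP and EXIST is in $\Sigma_2^p$. If TEST is in P, then EXIST is in NP. If every post has a matroid, then EXIST is in P [9].

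### 2.2 Examples

We consider three generalizations of capacities.

**Conflicts.** Fix a class $\mathcal G$ of graphs that contains the one-vertex graph and is closed under isomorphism, induced subgraphs and disjoint unions. Each post $p$ has a capacity and a *conflict graph* on $E(p)$, promised to lie in $\mathcal G$. A set is independent if it respects the capacity and has no two adjacent elements. Let $\alpha(\mathcal G)$ be the supremum of the independence numbers of the connected graphs in $\mathcal G$.

**Costs.** Fix a nonempty finite set $S$ of positive integers. Each edge has a cost in $S$, and each post has a budget. A set is independent if its total cost is within the budget.

**Sizes.** This is the case of the cost model in which all edges of an applicant have the same cost, called her *size*. Sizes were studied for stable matchings in [13]. Each applicant still has one vote.

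Our main result is the following classification.

**Theorem 1.** *For each fixed $\mathcal G$ or $S$ as above, the complexity of* TEST *and* EXIST *is as follows.*

| | TEST in P, EXIST in P | TEST in P, EXIST NP-complete | TEST coNP-complete, EXIST $\Sigma_2^p$-complete |
|---|---|---|---|
| Conflicts | $\alpha(\mathcal G)=1$ | $\alpha(\mathcal G)=2$ | $\alpha(\mathcal G)\ge3$ |
| Costs | $S=\{s\}$ | $S=\{s,2s\}$ | all other $S$ |
| Sizes | $S=\{s\}$ | at least two sizes, and no $s<m<t$ in $S$ with $m<2s$ | all other $S$ |

The first column consists of matroids and follows from [9]. The NP-hardness in the second column has a short proof and refines the hardness result of [14]. The main work lies in the tests of the second column and the hardness results of the third.

### 2.3 Two-for-one systems

For independent sets $I,I'$, a subset of $I\triangle I'$ has *type* $(i,j)$ if it has $i$ elements in $I'$ and $j$ elements in $I$. A *two-for-one system* is an independence system, given with a partition of its ground set into *blocks*, that satisfies the following conditions.

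**(T1)** If $I$ is independent, $u\notin I$, and $v,w$ are distinct elements of $I$ in the block of $u$, then $I-v-w+u$ is independent.

**(T2)** For all independent $I,I'$, the set $I\triangle I'$ can be partitioned into *pieces* so that $I\triangle Z$ is independent for every union $Z$ of pieces. Each piece has type $(i,j)$ with $j\le i\le3$, or has type $(0,1)$, or has type $(1,2)$ and lies in one block.

**Lemma 2.** *The following constraints are two-for-one systems.*

1. *A capacity together with a conflict graph whose components have independence number at most two.*
2. *A budget with costs in $\{s,2s\}$.*

*Proof.* **1.** Take the components as blocks. An independent set with two elements in a block has no further element there, which gives (T1).

For (T2), start with the intersections of $I\triangle I'$ with the blocks. Split into singletons each intersection that is contained in $I$ or in $I'$. Any union of these pieces can be applied to $I$ without creating a conflict. Each piece has at most two elements on each side and changes the cardinality by at most one.

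As long as possible, merge a piece that increases the cardinality with one that decreases it. A merged piece has type $(i,i)$ with $i\le3$. Afterwards, all pieces that change the cardinality do so in the same direction. Hence $|I\triangle Z|\le\max\{|I|,|I'|\}$ for every union $Z$ of pieces.

**2.** Use a single block. Condition (T1) holds because any two elements cost at least as much as any one.

For (T2), first pair elements of equal cost on opposite sides of $I\triangle I'$, as long as possible. Next group an element of cost $2s$ with two elements of cost $s$ on the opposite side, as long as possible. If both sides still have elements, then one side has a single element of cost $s$ and the other has only elements of cost $2s$. In that case pair the single element with one of the others. All remaining elements become singleton pieces.

The types are as required, and all pieces that change the total cost do so in the same direction. Thus the cost of $I\triangle Z$ lies between the costs of $I$ and $I'$. ∎

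We also use a theorem of Brualdi [2]. If $I,I'$ are bases of a matroid, then there is a bijection $\varphi\colon I'\setminus I\to I\setminus I'$ such that $I+e-\varphi(e)$ is a base for each $e\in I'\setminus I$.

## 3 Characterization

Fix a matching $M$. An edge is *improving* if its applicant prefers it to her position in $M$. For $F\subseteq E$, let $A(F)$ be the set of applicants of the edges in $F$.

An *exchange* is a pair $(J,R)$ such that $J$ consists of improving edges of distinct applicants, $R\subseteq M$, and
$$(M(p)\setminus R)\cup J(p)\in\mathcal I_p\qquad\text{for every }p\in P.$$
It yields a challenger $N$ by deleting from $M$ the set $R$ and the edges of the applicants in $A(J)$, and then adding $J$. This challenger satisfies
$$\Delta(N)=|J|-|R|+|A(J)\cap A(R)|.\tag{1}$$

Suppose that each post is designated either as a matroid or as a two-for-one system. For an exchange $(J,R)$, define a digraph $D(J,R)$ whose vertices are the applicants and the blocks of the two-for-one posts.

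- There is an arc $a\to B$ if the block $B$ contains an improving edge of $a$.
- There is an arc $B\to a$ if the $M$-edge of $a$ lies in $B\setminus R$.
- An applicant has capacity $1$, and a block $B$ has capacity $\lfloor|(M\cap B)\setminus R|/2\rfloor$.

Let $\nu(J,R)$ be the maximum number of directed paths from $A(R)$ to $A(J)$ that together respect these vertex capacities. Paths with a single vertex are allowed.

This section establishes two characterizations.

**Theorem 3.** *Assume that every post is a matroid or a two-for-one system. Then $M$ is popular if and only if*
$$\nu(J,R)\le|R|-|J|\tag{2}$$
*for every exchange $(J,R)$ with $|J|\le7$ and $|R|\le8$.*

**Theorem 4.** *In the size model, assume that $S$ contains no $s<m<t$ with $m<2s$. There is a constant $K$, depending only on $S$, such that $M$ is popular if and only if $\Delta(N)\le0$ for every challenger $N$ with at most $K$ winners.*

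The next two lemmas give the two directions of Theorem 3, under its assumption on the posts.

**Lemma 5.** *If some exchange violates (2), then $M$ is not popular.*

*Proof.* Take $\nu=\nu(J,R)$ paths, and stop each at its first vertex in $A(J)$. Suppose that they contain $\ell$ steps of the form $a\to B\to b$ in total. For each step, add to $J$ the improving edge of $a$ in $B$. Add to $R$ the $M$-edge of $b$ and one more edge of $(M\cap B)\setminus R$. The capacities allow us to choose all edges added to $R$ distinct.

The applicants of the edges added to $J$ are distinct and lie outside $A(J)$. By repeated use of (T1), the resulting pair $(J',R')$ is an exchange. All $\ell+\nu$ applicants on the paths belong to $A(J')\cap A(R')$. By (1), the resulting challenger has
$$\Delta\ge(|J|+\ell)-(|R|+2\ell)+(\ell+\nu)=|J|-|R|+\nu>0.\qquad∎$$

The next proof counts in a structure where a winner points to the two applicants she displaces. A similar count is used for a different purpose in [11].

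**Lemma 6.** *If $M$ is not popular, then some exchange with $|J|\le7$ and $|R|\le8$ violates (2).*

*Proof.* Let $N$ be a challenger with $\Delta(N)>0$. We identify a subset $X$ of $M\triangle N$ with the pair $(X\cap N,X\cap M)$.

At each two-for-one post $p$, partition $M(p)\triangle N(p)$ by (T2), with $I=M(p)$ and $I'=N(p)$. A piece of type $(i,j)$ with $j<i$ already violates (2), so assume that there is none.

At a matroid post $p$, we may likewise assume that no edge of $N(p)\setminus M(p)$ can be added to $M(p)$. Then $M(p)$ is a base of the restriction to $M(p)\cup N(p)$. Extend $N(p)$ to a base of this restriction and apply Brualdi's theorem. This partitions $M(p)\triangle N(p)$ into pieces of types $(1,1)$ and $(0,1)$, each of which is an exchange.

Call a piece *even* if it has type $(i,i)$, and *double* if it has type $(1,2)$. Let $W_0$ and $W_1$ be the sets of winners whose $N$-edges lie in even and double pieces, respectively. Call an applicant *evicted* if her $M$-edge lies in an even or double piece, and let $W^*$ be the set of winners who are not evicted.

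There are $|W_0|+2|W_1|$ evicted applicants. Exactly $|W_0|+|W_1|-|W^*|$ of them are winners, and the other $|W_1|+|W^*|$ are losers. Therefore
$$0<\Delta(N)\le|W_0|-|W^*|.\tag{3}$$

If the $M$-edge of a winner $b$ lies in a double piece, define the *parent* of $b$ to be the winner $c\in W_1$ whose $N$-edge lies in that piece. If the piece lies in the block $B$ and is disjoint from $R$, then $c\to B\to b$ is a step in $D(J,R)$. Steps that come from distinct such pieces respect the block capacities, because each piece contains two edges of $(M\cap B)\setminus R$. Consequently, applicant-disjoint walks made of such steps can be shortened to paths that are counted by $\nu(J,R)$.

The *trace* of $a\in W_0$ is obtained by starting at $a$ and repeatedly passing to the parent. No member of $W_0$ is a parent. Let $X_a$ be the even piece containing the $N$-edge of $a$. There are three cases.

*Case 1: the trace of some $a\in W_0$ ends at an applicant $b$ who is evicted by an even piece $X'$.* Let $(J,R)$ be $X_a\cup X'$. Then $|R|=|J|$, and the reversed trace leads from $b\in A(R)$ to $a\in A(J)$. Thus $\nu(J,R)\ge1$.

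*Case 2: the trace of some $a\in W_0$ repeats an applicant.* Let $c$ be the first repeated applicant, and let $Y$ be the double piece containing her $N$-edge. Since $c\ne a$, the trace reaches $c$ from two different children, both evicted by $Y$. Let $(J,R)$ be $X_a\cup Y$, so that $|R|-|J|=1$. Reversing the trace gives a walk from one child to $a$, and an applicant-disjoint walk from the other child around the cycle to $c$. Their steps use distinct double pieces other than $Y$. Thus $\nu(J,R)\ge2$.

*Case 3: every trace ends in $W^*$.* By (3), the traces of two distinct applicants $a,a'\in W_0$ meet. Let $c$ be their first common applicant, and let $Y$ be the double piece containing her $N$-edge. The two traces reach $c$ from different children. Let $(J,R)$ be $X_a\cup X_{a'}\cup Y$. Again $|R|-|J|=1$, and the reversed traces from the two children give $\nu(J,R)\ge2$.

In each case $|J|\le7$, $|R|\le8$, and (2) fails. By (T2), the pair $(J,R)$ is an exchange, except possibly when it contains two distinct even pieces at the same matroid post $p$.

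Write those pieces as $X_a=\{e,f\}$ and $\{e',f'\}$, with $e,e'\in N$. Both $\{e,e'\}$ and $M(p)-f'+e'$ are independent. Augmenting the first set from the second shows that $M(p)-f'-f''+e+e'$ is independent for some $f''\in M(p)-f'$. Replace $f$ by $f''$ in $R$. The digraph does not change, and none of our paths starts at the applicant of $f$. We obtain an exchange that violates (2). ∎

Lemmas 5 and 6 prove Theorem 3.

We turn to the size model. Let $\tau=\max S$, and call an applicant *large* if her size is $\tau$. For a challenger $N$, the *entrants* of a post $p$ are the applicants of $N(p)\setminus M(p)$. Its *leavers* are the applicants of $M(p)\setminus N(p)$.

**Lemma 7.** *In the size model, let $N$ be a challenger with $\Delta(N)>0$. There are a challenger $L\subseteq M\cup N$ and a set $Q$ of losers of $L$ with the following properties.*

1. *Every member of $Q$ is a winner of $N$ and is not large.*
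2. *$L$ has more winners than it has losers outside $Q$.*
3. *$L$ has at most $2\tau|S|$ winners, and $|Q|\le\tau^2|S|$.*

*Proof.* Until $L$ is defined, winners and losers refer to $N$. At each post, give distinct entrants as *partners* to as many as possible of the large winners who leave it. Call a large winner *paired* if she receives a partner.

Give an entrant weight $2$ if she is paired, and weight $1$ otherwise. Give a leaver weight $-1$ if she is a loser or is paired, and weight $0$ otherwise. The weights at all posts sum to $\Delta(N)$, so some post $p$ has positive total weight.

Call a set of entrants and leavers of $p$ *feasible* if adding these entrants to $M(p)$ and removing these leavers respects the budget. Let $X$ consist of all entrants and leavers of $p$, except the unpaired large winners among the leavers. Then $X$ has positive weight. It is also feasible. If no one was excluded, it produces $N(p)$. Otherwise, every entrant is the partner of a distinct large leaver in $X$.

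Choose an inclusion-minimal feasible set $Y\subseteq X$ of positive weight, with $i$ entrants and $j$ leavers. We have $j\le\tau i$, since otherwise a leaver could be dropped. We have $i\le j+1$, since otherwise an entrant could be dropped.

Suppose that $i>\tau|S|$. Then $Y$ has more than $\tau$ entrants of some size $s$ and at least $\tau$ leavers of some size $s'$. Let $Z$ consist of $s'$ of these entrants and $s$ of these leavers. This is a nonempty proper subset of $Y$, and it does not change the load of $p$. Both $Z$ and $Y\setminus Z$ are therefore feasible, and one of them has positive weight, a contradiction. Hence $i\le\tau|S|$ and $j\le\tau^2|S|$.

Construct $L$ from $M$ as follows. First unassign the leavers in $Y$. Then move to their $N$-posts the entrants in $Y$ and the partners of the paired entrants in $Y$. Each such partner enters a post other than $p$, where she replaces a large applicant who has moved to $p$. Thus $L$ is a matching, and its number of winners equals the total weight of the entrants in $Y$.

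Every loser of $L$ is a leaver in $Y$. Let $Q$ consist of the losers of $L$ that have weight $0$ as leavers. The three properties follow. ∎

*Proof of Theorem 4.* Suppose that $M$ is not popular. Choose a challenger $N$ with $\Delta(N)>0$ and with as few winners as possible. We first show the following.

$(*)$ If an entrant $a$ of a post $p$ is not large, then at most one loser of $N$ who leaves $p$ is smaller than $a$.

By the assumption on $S$, an applicant smaller than $a$ has at most half her size. If there were two such losers, we could unassign $a$ and return both of them to $p$. This would reduce the number of winners without reducing $\Delta$, which proves $(*)$.

Take $L$ and $Q$ from Lemma 7. While $Q$ is nonempty, remove an applicant $a$ from $Q$ and assign her in $L$ to her $N$-post $p$. If this exceeds the budget, consider the leavers of $p$ who are still at $p$ in $L$.

- If one of them is at least as large as $a$, unassign that one.
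- Otherwise, unassign them one at a time until the budget is met. This succeeds because $N(p)$ is independent, and it takes at most $\tau$ removals. By $(*)$, at most one removed applicant is a loser of $N$. Put the removed winners of $N$ into $Q$.

Each round creates one winner of $L$ and at most one loser outside $Q$. Thus properties 1 and 2 of Lemma 7 are preserved, as is $L\subseteq M\cup N$.

A round replaces a member of $Q$ by at most $\tau$ strictly smaller applicants. Each original member of $Q$ therefore causes at most $(\tau+1)^{|S|}$ rounds. At the end $Q$ is empty, so $\Delta(L)>0$, and $L$ has at most
$$K:=2\tau|S|+\tau^2|S|(\tau+1)^{|S|}$$
winners. The converse is immediate. ∎

## 4 Algorithm

Theorem 3 gives the following test for instances whose posts are matroids or two-for-one systems.

**Algorithm `Chains`**

**Step 1.** List all exchanges $(J,R)$ with $|J|\le7$ and $|R|\le8$.

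**Step 2.** For each of them, compute $\nu(J,R)$ by a maximum flow with vertex capacities.

**Step 3.** If some exchange violates (2), return the challenger constructed in Lemma 5. Otherwise, report that $M$ is popular.

**Theorem 8.** TEST *is solvable in polynomial time if every post is a matroid or a two-for-one system with given blocks. It is also solvable in polynomial time in the size model, for each fixed $S$ that contains no $s<m<t$ with $m<2s$.*

*Proof.* The algorithm `Chains` is correct by Theorem 3, and it makes $O(|E|^{15})$ flow computations. In the size model, Theorem 4 shows that it suffices to enumerate the challengers with at most $K$ winners and fewer than $K$ losers. ∎

Let $P_3$ denote the conflict constraint given by a path on three vertices. Theorem 8 applies to it, although maximizing $\Delta$ is NP-hard. To see this, take a CNF formula in which each variable occurs at most three times; satisfiability of such formulas is NP-complete [16]. Regard the clauses as applicants and the variables as posts, and let opposite occurrences conflict. For $M=\emptyset$, the maximum of $\Delta$ equals the number of clauses exactly when the formula is satisfiable.

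## 5 Hardness

A *unit post* has capacity one. The *claw* is the star with three leaves. The *bull* is a triangle $u,v,w$ with pendant vertices $u'$ at $u$ and $v'$ at $v$. The *paw* is the bull without $v'$. We regard these graphs as conflict constraints with no binding capacity.

A *3–2 constraint* has five elements $r_1,r_2,r_3,j_1,j_2$. The set $\{j_1,j_2\}$ is independent, and $\{r_1,r_2,r_3\}$ is the only independent set with at least three elements. When describing a post, we identify its edges with their applicants.

**Theorem 9.** *Suppose that the allowed constraints include $P_3$ and all capacity constraints on at most three edges.*

1. EXIST *is NP-hard.*
2. *Suppose that they also include (I) the claw, or (II) the bull and the paw, or (III) a 3–2 constraint. Then* TEST *is coNP-hard and* EXIST *is $\Sigma_2^p$-hard, even if every post has at most five edges.*

We first show that completeness can be enforced. The device is the standard example of three applicants with identical preferences and no popular matching [1].

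**Lemma 10.** *By adding applicants, and unit posts with three edges, any instance can be turned into one that has a popular matching if and only if the original has a popular matching that is complete.*

*Proof.* For each applicant $a$, add unit posts $p_a,q_a$ and two applicants with the list $p_a\succ q_a$. Append $p_a\succ q_a$ to the list of $a$.

Suppose that $a$ is not at an original post. Then one of these three applicants is unassigned. If $p_a$ or $q_a$ is vacant, she can take it. Otherwise, she can take $q_a$ while its holder takes $p_a$, which gives two winners and one loser. Thus a popular matching restricts to a complete matching of the original instance. The restriction is popular, since any challenger of it extends by leaving the new applicants in place.

Conversely, extend a complete popular matching by assigning the two new applicants to $p_a$ and $q_a$. No original applicant uses a new post in a challenger. In each new pair at most one applicant wins, and then the other loses. Hence the extension is popular. ∎

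We reduce from the following $\Sigma_2^p$-complete problem [15, 17]. Given a 3-CNF formula $\phi$ and a number $k$, is there an assignment to the first $k$ variables that extends to no satisfying assignment? For $k=0$, this is unsatisfiability. We add the clause $x\vee\neg x$ for each variable $x$, so that every literal occurs.

Form *groups* $C_1,\dots,C_n$ of two or three *options*. The variables come first, and the options of a variable are its two truth values. The options of a clause are its literal occurrences. An occurrence *clashes* with the truth value that falsifies it, so every option belongs to a clash. A *selection* contains one option from each group and no clashing pair. A truth assignment satisfies $\phi$ exactly when it extends to a selection.

A *fixed* applicant has only one edge. A *private* post is a unit post with only one edge.

*Proof of Theorem 9(1).* Make each option an applicant. Give each group $C_i$ a post of capacity $|C_i|-1$. Give each clash a $P_3$ post whose center is a fixed applicant and whose leaves are the two options. An option ranks her group post first, her clash posts next, and a private post last.

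In a complete matching no option is at a clash post, so each group has an option at her private post. If two such options clash, they can together replace a fixed applicant. Thus a complete popular matching gives a selection.

Conversely, given a selection, put the selected options at their private posts and all other applicants at their first choices. Each post can receive at most one winner, and then an applicant who holds her first choice must leave it. This complete matching is therefore popular. Apply Lemma 10. ∎

### 5.1 Gadgets

A *gadget* is a set of posts together with *inner* applicants, all of whose edges go to these posts. All other applicants are *carriers*. The last choice of a carrier is her *home*. She is an *output* of the gadget that contains her home, and she has no other edge to that gadget. She is an *input* of each other gadget to which she has an edge.

A *state* of a gadget is a feasible assignment of all its inner applicants and outputs to its posts. In a challenger, the *balance* of a gadget is the number of winners at its posts minus the number of its inner losers.

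A *passage* consists of an input and a set of outputs. We use five kinds of gadgets.

| Gadget | Passages |
|---|---|
| sink | one, with no output |
| fork | one, with two outputs |
| join | two, with different inputs and the same single output |
| gate | two, with different inputs and different single outputs |
| switch | two, with the same input and different single outputs |

A passage is *open* in a state if the gadget can be reassigned with balance $0$ so that the input of the passage enters, its outputs leave, and no other carrier enters or leaves. A passage is *binding* in a state if every challenger has balance at most $0$, and the outputs of the passage leave whenever the balance is $0$ and its input enters.

**Lemma 11.** *Sinks, gates and switches exist in all three cases of Theorem 9(2). Forks exist in case (I), and joins exist in cases (II) and (III). They have the following properties.*

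**(G1)** *If all inner applicants are assigned, then no input is assigned to the gadget.*

**(G2)** *A gadget other than a switch has exactly one state, and all its passages are open and binding. If both inputs of a gate enter, its balance is negative.*

**(G3)** *In every state of a switch, some passage is open. Each passage of a switch is binding in some state.*

*Proof.* All fixed applicants are inner. A sink is a unit post shared by its input and a fixed applicant.

**Cases (I) and (II).** We begin with the gadgets other than switches.

- In case (I), a fork is a claw whose center is the input. Its leaves are the two outputs and a fixed applicant.
- In case (I), a gate consists of two such claws, in each of which one output is replaced by an inner applicant. These two applicants prefer a common unit post, which also has a fixed applicant.
- In case (II), a gate is a bull with inputs $u,v$, respective outputs $u',v'$, and fixed applicant $w$.
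- In case (II), a join is a bull with inputs $u,v$, output $w$, and fixed applicants $u',v'$.

The fixed applicants force (G1) and the uniqueness of the state. For these gadgets and for the sink, this state has the following property.

$(\dagger)$ Each post can receive at most one winner. If it does, an inner applicant who holds her first choice there must leave.

Property $(\dagger)$ implies that the balance is at most $0$. It also implies that, when the balance is $0$, every displaced inner applicant who did not hold her first choice is a winner.

An entering input displaces the outputs of her passage, so all passages are binding. Each passage is open: admit its input and remove the applicants who conflict with her. In the gate of case (I), also move the displaced non-fixed inner applicant to the common unit post, in place of its fixed applicant. That post takes only one applicant, so the two inputs cannot both enter with balance $0$. In the gate of case (II), the two inputs conflict.

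A switch has inner applicants $x_1,x_2,y$ and posts $T,Q_1,Q_2,H$, among others. The list of $x_i$ is $T\succ Q_i\succ H$. The post $Q_i$ is a $P_3$ with center $x_i$, whose leaves are the $i$th output and a fixed applicant. At $H$, the applicant $y$ conflicts with $x_1$, with $x_2$, and with a fixed applicant. The rest depends on the case.

- In case (I), $H$ is a claw. There is another claw $F$ whose center is the input and whose leaves are $y$, an inner applicant $z$, and a fixed applicant. The post $T$ is a unit post for $x_1,x_2,z$. The lists of $y$ and $z$ are $H\succ F$ and $T\succ F$.
- In case (II), $x_1$ and $x_2$ also conflict at $H$, so $H$ is a paw. The post $T$ is a paw whose triangle consists of $x_1,x_2$ and the input, with $y$ adjacent to the input. The list of $y$ is $H\succ T$.

If all inner applicants are assigned, then $y$ is at her second choice and blocks the input. This gives (G1). Also, $x_i$ is then not at $Q_i$.

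Let $\sigma_i$ be the state with $x_i$ at $H$ and $x_{3-i}$ at $T$. It satisfies $(\dagger)$. Suppose that the input enters with balance $0$. Then $y$ is displaced and must move to $H$. In case (I), $z$ must also move to $T$. Now $x_i$ is displaced and cannot use $T$, so she moves to $Q_i$ and displaces the $i$th output. These moves can be carried out with balance $0$. Thus passage $i$ is open and binding in $\sigma_i$.

The only other states occur in case (I) and have both $x_1$ and $x_2$ at $H$. In such a state, admit the input to $F$, and move $y$ to $H$, $x_1$ to $Q_1$, and $x_2$ to $T$. Unassign $z$ and the fixed applicants of $F,H,Q_1$. The balance is $4-4=0$, so passage 1 is open.

**Case (III).** We use a component called a *valve*, which has one output and one or two inputs. It contains a $P_3$ post $Q$. The center of $Q$ is an inner applicant called the *key*. The leaves are the output and an inner applicant $h$, who ranks $Q$ last. For each input there is a 3–2 post, in which $r_1,r_2,r_3$ are fixed applicants and $j_1,j_2$ are that input and $h$.

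- A join is a valve with two inputs.
- A gate consists of two one-input valves with a common key.
- A switch consists of two one-input valves with the same input. Their two keys both rank a common unit post $T$ first.

Every key has a private post as her last choice. If all inner applicants are assigned, the fixed applicants block the 3–2 posts. Then $h$ is at $Q$, and the key is not. This gives (G1) and the uniqueness of the states of joins and gates.

For a valve, count the winners at its posts minus the losers among $h$ and its fixed applicants. A 3–2 post that receives one winner loses at least two fixed applicants, and one that receives two winners loses three. Either way it contributes at most $-1$. The only positive contribution is $+1$, when the key enters $Q$. In that event $h$ either loses or enters a 3–2 post.

The count is therefore at most $0$. If an input enters and the count is $0$, then the key enters $Q$ as a winner and displaces the output. Conversely, if the key is at her private post, we obtain count $0$ by moving the key to $Q$ and moving one input and $h$ to their common post.

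This proves (G2), since the key of a gate can enter only one valve. In every state of a switch, some key is at her private post, so her passage is open. Finally, consider the state in which one key is at her private post and the other is at $T$. A winner at $T$ makes the second key a loser, and the second key can never win. Hence the passage of the first key is binding. ∎

### 5.2 Reduction

*Proof of Theorem 9(2).* Take one gate for each clash, and associate its two passages with the two options. For each option, link its passages in any order, making the output of each the input of the next. Call this sequence the *route* of the option.

Each group $C_i$ has a carrier $g_i$. If $i\le k$, she is the input of a switch whose outputs are the first inputs of the two routes of $C_i$. If $i>k$, she is herself the first input of every route of $C_i$. Carriers rank their non-home edges arbitrarily.

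Add one more gadget, the *trigger*. It has a unit post shared by its output and an inner applicant, whose second choice is a private post. It has one state. Its balance is at most $1$, with equality exactly when the inner applicant replaces the output.

Finish the construction as follows.

- In case (I), connect the output of the trigger to a binary tree of forks whose final outputs are $g_1,\dots,g_n$. End each route in its own sink.
- In cases (II) and (III), let $g_1$ be the output of the trigger. For $i<n$, merge the last outputs of the routes of $C_i$ through $|C_i|-1$ joins, with final output $g_{i+1}$. End each route of $C_n$ in its own sink.

By (G1), a complete matching has all carriers at home, and it amounts to a choice of a state for each gadget. For any challenger $N$ of such a matching,
$$\Delta(N)=(\text{sum of the balances})-(\text{number of carriers who lose}).\tag{4}$$

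Suppose that a complete popular matching exists. Choose an open passage in each switch. These passages determine an assignment $\xi$ to the first $k$ variables. Assume that $\xi$ extends to a selection. Let the inner applicant of the trigger replace its output, and move the displaced carriers through the forks or joins and along the selected routes.

No two selected options clash, so each gadget is used through at most one passage, and this passage is open. Every displaced carrier wins. By (4), the resulting challenger has $\Delta=1$, a contradiction. Thus $\xi$ has no satisfying extension.

Conversely, suppose that $\xi$ has no satisfying extension. Put each switch in a state where the passage prescribed by $\xi$ is binding. Assume that the resulting complete matching has a challenger with $\Delta>0$. By (4), the trigger has balance $1$, every other gadget has balance $0$, and no carrier loses. Every carrier who leaves home therefore enters a gadget of which she is an input.

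Follow the binding passages from the trigger. Whenever $g_i$ leaves home, all inputs on some route of $C_i$ enter their gates, and for $i\le k$ this holds for the route prescribed by $\xi$. The forks, or induction through the joins, show that every $g_i$ leaves home. We obtain an option from each group. No two of them clash, because at most one input enters each gate. This selection extends $\xi$, a contradiction.

Lemma 10 now shows that EXIST is $\Sigma_2^p$-hard. For $k=0$ there is exactly one complete matching, and it is popular if and only if $\phi$ is unsatisfiable. Hence TEST is coNP-hard. ∎

### 5.3 Classification

The following fact is a consequence of the known structure of graphs with no induced claw or bull [7]. We include a short proof.

**Lemma 12.** *A connected graph with three pairwise non-adjacent vertices has an induced claw, bull, or path $P_5$ on five vertices.*

*Proof.* Suppose that it has none of these. Take three pairwise non-adjacent vertices $x,y,z$, with $x,y$ a closest pair. Their distance is $2$ or $3$. If it is $3$, then $z$ has no neighbor on a shortest $x$–$y$ path, and we replace $y$ by its neighbor on that path. We may thus assume that $x,y$ have a common neighbor $u$. Since there is no claw, $z$ is not adjacent to $u$.

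By connectivity, there is a vertex $z'$ at distance exactly $2$ from $\{x,u,y\}$. Let $v$ be a neighbor of $z'$ that has a neighbor in this set. If $v$ is adjacent to both $x$ and $y$, or only to $u$, there is a claw. If it is adjacent only to $x$ or only to $y$, there is a $P_5$. Otherwise it is adjacent to $u$ and to exactly one of $x,y$, and there is a bull. ∎

*Proof of Theorem 1.* In the first column, the constraints are truncated partition matroids or uniform matroids, so [9] and Theorem 8 apply. In the second column, TEST is in P by Lemma 2 and Theorem 8, and hence EXIST is in NP. It remains to verify the hypotheses of Theorem 9. Capacity constraints are available in all three models.

*Conflicts.* If $\alpha(\mathcal G)\ge2$, then $\mathcal G$ contains a connected graph that is not complete, and hence contains $P_3$. If $\alpha(\mathcal G)\ge3$, Lemma 12 gives the claw, the bull or $P_5$. The paw is an induced subgraph of the bull, and $P_5$ is a 3–2 constraint.

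*Costs.* Any two costs $s<t$ give $P_3$, with a center of cost $t$, leaves of cost $s$, and budget $\max\{t,2s\}$. Every set $S$ in the third column contains costs $s<t$ with $t\ne2s$.

- If $t>2s$, one element of cost $t$ and three of cost $s$ form a claw under the budget $\max\{t,3s\}$.
- If $t<2s$, two elements of cost $t$ and three of cost $s$ form a 3–2 constraint under the budget $\max\{2t,3s\}$, which is less than $t+2s$.

*Sizes.* We use the same budget constructions, but must give each applicant a single size. For Theorem 9(1), take $s<t$ in $S$, and give size $s$ to the options and size $t$ to the fixed applicants.

For the third column, take $s<m<t$ with $m<2s$ and use case (III). Give size $s$ to the fixed applicants of the 3–2 posts, size $t$ to the keys, and size $m$ to everyone else. Each 3–2 post then has sizes $s,s,s,m,m$, and each $P_3$ post has a center of size $t$ and leaves of size $m$. The applicants of any unit post have equal sizes.

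In Lemma 10, give the two applicants added for $a$ the size of $a$. All the required constraints are then budgets with applicant sizes in $S$. ∎

## References

[1] D. J. Abraham, R. W. Irving, T. Kavitha, and K. Mehlhorn. Popular matchings. *SIAM Journal on Computing*, 37(4):1030–1045, 2007.

[2] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.

[3] M. Bullinger and M. Gilboa. Settling the complexity of popularity in additively separable and fractional hedonic games. Preprint, 2024.

[4] G. Csáji, T. Király, K. Takazawa, and Y. Yokoi. Popular maximum-utility matchings with matroid constraints. arXiv:2407.09798, 2024.

[5] Á. Cseh, T. Friedrich, and J. Peters. Pareto optimal and popular house allocation with lower and upper quotas. arXiv:2107.03801, 2021.

[6] P. Gärdenfors. Match making: Assignments based on bilateral preferences. *Behavioral Science*, 20(3):166–173, 1975.

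[7] S. González Hermosillo de la Maza, Y. Jing, and M. Masjoody. On the structure of (claw, bull)-free graphs. Preprint, 2019.

[8] Y. Iwamasa, Y. Kobayashi, R. Mahara, and K. Takazawa. A matroid generalization of weighted popular matching: Characterization and algorithm. arXiv:2610.17744, 2026.

[9] N. Kamiyama. Popular matchings under matroid constraints. MI Preprint Series 2014-1, Kyushu University, 2014.

[10] T. Kavitha, K. Makino, I. Schlotter, and Y. Yokoi. Arborescences, colorful forests, and popularity. arXiv:2310.19455, 2023.

[11] T. Kavitha, J. Matuschke, and U. Schmidt-Kraepelin. Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289, 2026.

[12] D. F. Manlove and C. T. S. Sng. Popular matchings in the capacitated house allocation problem. In *Proceedings of the 14th Annual European Symposium on Algorithms*, pages 492–503, 2006.

[13] E. J. McDermid and D. F. Manlove. Keeping partners together: Algorithmic results for the hospitals/residents problem with couples. *Journal of Combinatorial Optimization*, 19(3):279–303, 2010.

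[14] M. Nasre, P. Nimbhorkar, and N. Pulath. Dichotomy results for classified rank-maximal matchings and popular matchings. arXiv:1805.02851, 2018.

[15] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[16] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

[17] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
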